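# The Exact Price of Overshoot for No-Regret Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Variants of SGD-Momentum are often designed to converge faster than gradient descent, to overshoot less than momentum, and to keep a regret guarantee. We determine how far these three aims are compatible. We consider deterministic optimizers whose update is a fading-memory function of past gradients; the function may be nonlinear and may vary periodically in time. On quadratics with condition number $\kappa\ge4$ in dimension $d$, suppose that such an optimizer has no regret and overshoots by at most a fraction $\delta\le1/2$. Then the best possible time constant of its linear convergence, for a fixed prefactor, has order

$$\min\Big\{\kappa,\ \sqrt{\kappa/\bar\delta},\ d/\bar\delta\Big\},\qquad \bar\delta=\delta\log_2(2/\delta).$$

We prove the lower bound and give optimizers that attain it. Zero overshoot therefore rules out acceleration, although any two of the three aims can be met together. On general smooth strongly convex functions, no such optimizer accelerates with a bounded prefactor. For losses that switch repeatedly, a one-dimensional version of the lower bound holds with no restriction on memory.

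**Index Terms**—Momentum, overshoot, regret, acceleration, lower bounds.

## 1 INTRODUCTION

Momentum [4], [5] reduces the number of iterations on a problem with condition number $\kappa$ from order $\kappa$ to order $\sqrt\kappa$. It also carries the parameters past their target. The PID optimizer [2] was designed to reduce this overshoot, and so was ICSGD-Momentum, proposed by Zou et al. [1]:

$$\theta_{t+1}=\theta_t-\gamma\big(\alpha g_t+(\alpha-1)\phi_t\big),\qquad \phi_t=\sum_{i\le t}\mu_1^{t-i}g_i. \tag{1}$$

This update has the form of quasi-hyperbolic momentum [3]. Three benefits are claimed for it in [1]: faster convergence, less overshoot, and a regret bound. We ask whether any optimizer, however its gradients interact, can have all three.

A scalar quadratic shows the difficulty. Let $f$ have curvature $\lambda$, and let $e_t$ be the error. Summing (1) over a convergent run gives $a\lambda\sum_te_t=e_0$, where $a$ is the total weight that each gradient eventually receives. Fast convergence at small $\lambda$ requires a large $a$. At large $\lambda$ the sum of the errors is then much smaller than its first term, so some errors have the opposite sign.

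Such integral constraints are classical for linear time-invariant control loops [6]. Limits on overshoot and monotone tracking in that setting are studied in [7], [8], and the transients of standard accelerated methods in [11]. These results do not settle our question, because reset controllers [9] and periodic controllers [10] can beat limits that bind time-invariant linear ones. Indeed, the second row of Table 1 is accelerated and never overshoots.

We show that the regret requirement restores the constraint for nonlinear and periodic optimizers. An optimizer that violates it can be driven around a closed loop on which the gradients do not cancel. This argument is related to the periodic counterexample for Adam in [12], and to gradient equilibrium, the requirement that the average gradient vanish [13], [14].

**TABLE 1:** Results on quadratics. Time constants are given up to absolute factors.

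| Optimizer | No regret | Overshoot | Time constant |
|---|---|---|---|
| Gradient descent | yes | $0$ | $\kappa$ |
| Probes only (Section 3.1) | no, for large $\kappa$ | $0$ | $\sqrt\kappa$ |
| Algorithm 1 | yes | $\le\delta$ | $\sqrt{\kappa/\bar\delta}$ |
| Algorithm 2 | yes | $\le\delta$ | $d/\bar\delta$ |
| Any fading-memory rule | yes | $\le\delta$ | $\gtrsim\min\{\kappa,\sqrt{\kappa/\bar\delta},d/\bar\delta\}$ |

The contributions are the following.

1) For deterministic no-regret rules with fading memory, we find the optimal time constant on quadratics, up to constant factors, simultaneously in $\kappa$, $\delta$ and $d$ (Theorem 2.1).

2) For the same rules on smooth strongly convex functions, we show that the product of prefactor and time constant is at least $\kappa/4$ (Theorem 3.1).

3) For deterministic algorithms with unrestricted memory, we prove the corresponding one-dimensional bounds on switching losses (Theorem 3.2).

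We know of no earlier bound that links regret, overshoot and convergence rate. No estimate from [1] is used.

## 2 THE DETAILS OF THE TRADE-OFF AND THE OPTIMAL ALGORITHMS

### 2.1 Setting and Main Theorem

In round $t\ge0$ the optimizer receives $g_t=\nabla f_t(\theta_t)\in\mathbb R^d$. We put $g_t=0$ for $t<0$. A *rule* consists of a period $P\ge1$ and maps $U_0,\dots,U_{P-1}$, and it updates

$$\theta_{t+1}=\theta_t-\eta_tu_t,\qquad u_t=U_{t\bmod P}(g_t,g_{t-1},\dots). \tag{2}$$

The nominal learning rate is part of $U$. The $\eta_t$ are additional multipliers.

**Fading memory.** Let $\omega_i(B)$ be the supremum of $\|U_j(h)-U_j(h')\|$ over all $j$ and all histories $h,h'$ whose entries have norm at most $B$ and whose latest $i$ entries agree. Following the idea of [15], we say that the rule has *fading memory* if

$$U_j(0)=0,\qquad \sum_{i\ge0}\omega_i(B)<\infty\ \text{ for every }B,\qquad \lim_{B\to0}\omega_0(B)=0.$$

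Examples are (1), PID, and RMSProp or Adam with a positive denominator offset and no bias correction. Any function of a finite window of gradients also qualifies if it is bounded on bounded sets and is continuous and zero at the origin.

**No regret.** Write $R_T(w)=\sum_{t<T}[f_t(\theta_t)-f_t(w)]$. The rule has *no regret* if there are multipliers $1\ge\eta_0\ge\eta_1\ge\dots>0$, which may depend on $T$, with the following property. For every sequence of linear losses with bounded gradients and uniformly bounded iterates, $\limsup_TR_T(w)/T\le0$ for every $w$. Bounded iterates are also assumed in [1]; including this condition only weakens the requirement.

**Speed and overshoot.** A *run* on $f$ takes $f_t=f$ and $\eta_t=1$ for all $t$. Its error is $e_t=\theta_t-\theta^*$, where $\theta^*$ minimizes $f$. The run has prefactor $C\ge1$ and time constant $N\ge1$ if

$$\|e_t\|\le C\,2^{-t/N}\|e_0\|\quad\text{for all }t, \tag{3}$$

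and it has overshoot at most $\delta$ if

$$\langle e_t,e_0\rangle\ge-\delta\|e_0\|^2\quad\text{for all }t. \tag{4}$$

Let $\mathcal Q_\kappa$ be the set of quadratics $\frac12\langle\theta-\theta^*,H(\theta-\theta^*)\rangle$ with $\kappa^{-1}I\preceq H\preceq I$.

**Theorem 2.1:** Let $d\ge1$, $\kappa\ge4$ and $0\le\delta\le1/2$. Put

$$\bar\delta=\delta\log_2(2/\delta),\qquad \mathcal N=\min\Big\{\kappa,\sqrt{\kappa/\bar\delta},\,d/\bar\delta\Big\},$$

with $\bar\delta=0$ and $\mathcal N=\kappa$ when $\delta=0$.

(a) If a no-regret rule with fading memory satisfies (3) and (4) on every $f\in\mathcal Q_\kappa$, then $N\ge\mathcal N/(1536\,C^3)$.

(b) Some rule with fading memory satisfies (3) and (4) on every $f\in\mathcal Q_\kappa$ with $C=4$ and $N\le14\,\mathcal N$. For all convex losses and every constant multiplier $\eta>0$, it also satisfies

$$R_T(w)\le\frac{\|w-\theta_0\|^2}{2a\eta}+\Big(\frac a2+K\Big)\eta\sum_{t<T}\|g_t\|^2, \tag{5}$$

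where $a>0$ and $K$ depend only on $\kappa,\delta,d$. If $d\ge\sqrt\kappa$, the rule can be taken linear, and (3) and (4) then hold along each eigenvector of $H$ separately.

With $\eta=T^{-1/2}$ and bounded gradients, (5) gives regret $O(\sqrt T)$.

We will use $\bar\delta\le1$ and the two estimates

$$\sum_{t\ge0}2^{-t/N}\le2N,\qquad \sum_{t\ge0}\min\{\delta,C2^{-t/N}\}\le2CN\bar\delta. \tag{6}$$

The first follows from $1-2^{-x}\ge x/2$ on $[0,1]$. For the second, let $\delta>0$ and split the sum at $t=\lceil N\log_2(C/\delta)\rceil$. This gives the bound $\delta N\log_2(8C/\delta)$. Finally, $\log_2(8C/\delta)\le2C\log_2(2/\delta)$, because $\log_2(2/\delta)\ge2$ and $\log_2(4C)\le2C$.

### 2.2 Lower Bound

The first lemma extends the integral constraint to nonlinear rules.

**Lemma 2.2:** Let a no-regret rule with fading memory satisfy (3) on $\mathcal Q_\kappa$. Let $f$ be convex with 1-Lipschitz gradient, and suppose that the run on $f$ satisfies (3) with $\|e_0\|=1$. Then

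$$\Big\|\sum_{t\ge0}g_t\Big\|\le\frac{2CN}{\kappa}. \tag{7}$$

*Proof.* Let $s=\sum_tg_t$, and suppose that (7) fails. Put $v=s/\|s\|$, and choose $\epsilon\in(0,1/2]$ such that

$$\|s\|-\epsilon-(1+2\epsilon)\,2CN/\kappa\ge\epsilon. \tag{8}$$

*Step 1: runs can be replayed.* Consider either the given run or any run on $\mathcal Q_\kappa$ with $\|e_0\|\le2$. Its gradients satisfy $\|g_t\|\le B2^{-t/N}$, where $B=2C$. For a multiple $\ell$ of $2P$, define the *block* of the run as $g_0,\dots,g_{\ell-1}$ followed by $\ell$ zeros.

Feed this block to the rule at a time divisible by $P$, after any history that is bounded by $B$ and ends in $\ell$ zeros. We claim that for large $\ell$, uniformly in the run and the history,

$$\Big\|\sum_{\text{block}}u_t-e_0\Big\|\le\epsilon. \tag{9}$$

In round $t<\ell$ of the block, the history agrees with that of the original run in its latest $\ell+t+1$ entries. The first $\ell$ updates of the original run sum to $e_0-e_\ell$. So the first $\ell$ updates of the block sum to $e_0$ with error at most

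$$B2^{-\ell/N}+\sum_{i>\ell}\omega_i(B).$$

At the $i$-th zero of the block, $\|u\|\le\omega_i(B)$. At that time the latest $\ell/2$ entries also have norm at most $B2^{-\ell/(2N)}$. Replacing the older entries by zero shows that

$$\|u\|\le\chi_\ell:=\omega_{\ell/2}(B)+\omega_0\big(B2^{-\ell/(2N)}\big).$$

Since $\chi_\ell\to0$, the sum $\sum_i\min\{\omega_i(B),\chi_\ell\}$ tends to zero by dominated convergence. This proves (9). Fix $\ell$ so large that (9) holds and that the given run also satisfies $\langle v,\sum_{t<\ell}g_t\rangle\ge\|s\|-\epsilon$.

*Step 2: a closed loop.* Let $S$ be the running sum of the updates, initially zero. Repeat the following cycle. First feed the block of the given run. Then feed the block of the run with Hessian $I/\kappa$ and initial error $-S$, using the current value of $S$.

If $\|S\|\le\epsilon$ at the start of a cycle, (9) gives $\|S\|\le1+2\epsilon\le2$ after the first block and $\|S\|\le\epsilon$ after the second. Hence $\|S\|\le D:=2+2\ell\omega_0(B)$ at all times.

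By (3) and (6), the gradients of the second block sum to a vector of norm at most $(1+2\epsilon)2CN/\kappa$. By (8), each cycle therefore adds at least $\epsilon$ to $\langle v,\sum g_t\rangle$.

*Step 3: linear regret.* Use the resulting sequence as the losses $f_t(\theta)=\langle g_t,\theta\rangle$. The vectors $u_t$ do not depend on the multipliers. For any admissible multipliers, summation by parts gives $\|\theta_t-\theta_0\|\le D$. When $4\ell$ divides $T$,

$$R_T(\theta_0-Mv)\ge\Big(\frac{M\epsilon}{4\ell}-BD\Big)T\qquad(M>0).$$

For large $M$ this contradicts the no-regret property. ∎

*Proof of Theorem 2.1(a).* We use the chain quadratic and the resisting oracle of [5], [16]. Let $J\ge1$ be an integer with $(J+1)^2\le\kappa$ and $2J-1\le d$. Take $\theta_0=0$.

Let $A$ be the $J\times J$ tridiagonal matrix with diagonal entries $1/2$ and off-diagonal entries $-1/4$. Its eigenvalues are $\sin^2\frac{i\pi}{2(J+1)}$, which lie in $[(J+1)^{-2},1]$. Let $b$ be the unit vector proportional to $(J,J-1,\dots,1)$. Then $b_i^2\le3/J$, and only the first entry of $Ab$ is nonzero.

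For orthonormal columns $V=[v_1,\dots,v_J]$, set

$$H=VAV^\top+I-VV^\top,\qquad \theta^*=Vb.$$

Choose $v_{t+1}$ after $\theta_t$ is known, orthogonal to $v_1,\dots,v_t$ and $\theta_1,\dots,\theta_t$. This is possible because $2t<d$ for $t<J$. It is consistent because $V^\top\theta_t$ is then supported on its first $t$ entries, so that

$$g_t=\theta_t+V(A-I)V^\top\theta_t-(Ab)_1v_1$$

involves only $v_1,\dots,v_{t+1}$. We obtain a run on $\mathcal Q_\kappa$ with $\|e_0\|=1$.

By (3), $\|\theta_t\|\le2C$. For $t\le J/(48C^2)$ it follows that

$$\langle e_t,e_0\rangle=1-\langle\theta_t,\theta^*\rangle\ge1-2C\sqrt{3t/J}\ge\tfrac12 .$$

Every other term satisfies $\langle e_t,e_0\rangle\ge-\min\{\delta,C2^{-t/N}\}$. By (6),

$$\sum_t\langle e_t,e_0\rangle\ge\frac{J}{96C^2}-2CN\bar\delta .$$

On the other hand, Lemma 2.2 gives

$$\sum_t\langle e_t,e_0\rangle=\Big\langle\sum_tg_t,\,H^{-1}e_0\Big\rangle\le\frac{2CN}{\kappa}(J+1)^2\le\frac{8CNJ^2}{\kappa}.$$

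Therefore

$$\frac{J}{96C^3}\le N\Big(\frac{8J^2}{\kappa}+2\bar\delta\Big). \tag{10}$$

If $\kappa\bar\delta\le4$, take $J=1$. Then (10) gives $N\ge\kappa/(1536C^3)$.

Otherwise put $x=\min\{\sqrt{\kappa\bar\delta},d\}$ and $J=\max\{1,\lfloor x/2\rfloor\}$. This $J$ is admissible and satisfies $x/4\le J\le\sqrt{\kappa\bar\delta}/2$. The bracket in (10) is at most $4\bar\delta$, so $N\ge x/(1536C^3\bar\delta)$. ∎

### 2.3 Convergence Analysis for the Optimal Rules

The regret bound comes from the standard virtual-iterate argument [18] and the analysis of online gradient descent [17].

**Lemma 2.3:** Suppose that

$$\sum_{s<t}u_s=a\sum_{s<t}g_s-\Psi_t,\qquad \|\Psi_t\|\le\sum_{l\ge1}\beta_l\|g_{t-l}\|, \tag{11}$$

where $a>0$, $\beta_l\ge0$ and $K=\sum_l\beta_l<\infty$. Then (5) holds.

*Proof.* Put $z_t=\theta_0-\eta a\sum_{s<t}g_s$, so that $\theta_t=z_t+\eta\Psi_t$. By convexity,

$$R_T(w)\le\sum_{t<T}\langle g_t,z_t-w\rangle+\eta\sum_{t<T}\langle g_t,\Psi_t\rangle.$$

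Expanding $\|z_{t+1}-w\|^2$ and telescoping bounds the first sum by $\|w-\theta_0\|^2/(2a\eta)+\frac{a\eta}2\sum\|g_t\|^2$. By Cauchy–Schwarz, $\sum\langle g_t,\Psi_t\rangle\le K\sum\|g_t\|^2$. ∎

*Proof of Theorem 2.1(b).* We give one rule for each term of $\mathcal N$. Each rule is described by its iterates when $\eta_t=1$; their differences define $u_t$.

Gradient descent, $u_t=g_t$, has $C=1$, $N=\kappa$ and no overshoot, and it satisfies (11). For the other two rules let $\delta>0$ and $k=\lfloor\log_2(2/\delta)\rfloor$. Then

$$\tfrac23\bar\delta\le k\delta\le1,\qquad 2^{k-1}\le1/\delta .$$

**A linear rule with $N\le9\sqrt{\kappa/\bar\delta}$.** Each epoch first makes accelerated probes that do not overshoot. It then holds one point for many rounds, slightly extrapolated, so that the gradient sum required by (11) is repaid slowly. Set

$$n=\lceil\sqrt{2\kappa}\rceil,\qquad m=\Big\lceil\frac{2n}{\sqrt{k\delta}}\Big\rceil,\qquad P=n+m,\qquad a=\frac{n^2-1}{3P}. \tag{12}$$

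Since $m\ge2n$ and $n\le2\sqrt\kappa$, we have

$$P\le\frac{3m}2\le9\sqrt{\kappa/\bar\delta},\qquad \frac{4a}{km}\le\frac\delta3. \tag{13}$$

*The polynomials.* For $\lambda=\sin^2\varphi\in[0,1]$, use the classical Fejér kernels

$$p_i(\lambda)=\Big(\frac{\sin(i+1)\varphi}{(i+1)\sin\varphi}\Big)^2,\qquad \rho=p_{n-1}.$$

The function $p_i$ is a polynomial of degree exactly $i$. It satisfies $p_i(0)=1$ and $0\le p_i\le\min\{1,(i+1)^{-2}\lambda^{-1}\}$. Comparison with an integral gives $\sum_ip_i\le2/\sqrt\lambda$. Also $\rho\le1/2$ on $[1/\kappa,1]$.

The identity $1-\rho=2n^{-2}\sum_{i,j=1}^n\sin^2((i-j)\varphi)$ shows that

$$0\le\frac{1-\rho}{\lambda}\le\frac{n^2-1}3=aP,$$

with equality on the right at $\lambda=0$. Define a polynomial $r$ of degree at most $n-1$ by

$$m\,r=4a(1-\rho)+\frac{1-\rho}{a\lambda}-\sum_{i<n}p_i. \tag{14}$$

Then $r(0)=(P-n)/m=1$. By (13), $|r|\le2$ on $[0,1]$. On $[1/\kappa,1]$, the arithmetic–geometric mean inequality gives

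$$m\,r\ge2a+\frac1{2a\lambda}-\frac2{\sqrt\lambda}\ge0. \tag{15}$$

*The rule.* Epoch $j\ge0$ has $P$ rounds and an anchor $y_j$, with $y_0=\theta_0$. Let $g_{j,0},\dots,g_{j,n-1}$ be its first $n$ gradients.

Every polynomial $q$ of degree less than $n$ has a unique expansion $q=\sum_ic_ip_i$. Define $G_j[q]=\sum_ic_ig_{j,i}$, and put $G_j=0$ for $j<0$. When $q(0)=1$, write $\hat q=(1-q)/\lambda$.

The first $n$ points of the epoch are the probes

$$y_j-G_j[\hat p_i],\qquad i=0,\dots,n-1. \tag{16}$$

Since $\deg\hat p_i<i$, each probe uses only earlier gradients. The remaining $m$ points all equal

$$y_j-G_j[\hat r]-\frac{4a}{km}\sum_{l=0}^{k-1}G_{j-l}[\hat\rho]. \tag{17}$$

The next anchor is

$$y_{j+1}=y_j-a\sum_{t\in\text{epoch }j}g_t+\Pi_j-\Pi_{j-1},\qquad \Pi_j=4a^2\sum_{l=0}^{k-1}\frac{k-1-l}{k}\,G_{j-l}[1-\rho]. \tag{18}$$

Telescoping (18) shows that $\theta_t-\theta_0+a\sum_{s<t}g_s$ is a linear combination of the latest $kP$ gradients, with $P$-periodic coefficients. So the rule has fading memory and satisfies (11).

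*Behavior on quadratics.* We show by induction that $b_j:=y_j-\theta^*$ equals $\rho(H)^je_0$. Put $b_j=0$ for $j<0$.

A second induction, over $i$, shows that probe $i$ has error $p_i(H)b_j$. Hence $G_j[q]=Hq(H)b_j$, and the held point (17) has error

$$r(H)b_j-\frac{4a}{km}\sum_{l=0}^{k-1}(I-\rho(H))b_{j-l}. \tag{19}$$

Write $Z_j=G_j[1-\rho]$. Adding the gradients of the epoch and using (14), we get

$$a\sum_{t\in\text{epoch }j}g_t=(I-\rho(H))b_j+4a^2\Big(Z_j-\frac1k\sum_{l=0}^{k-1}Z_{j-l}\Big).$$

The last term equals $\Pi_j-\Pi_{j-1}$. Thus (18) gives $b_{j+1}=\rho(H)b_j$, completing the induction.

Now fix an eigenvector with eigenvalue $\lambda\in[1/\kappa,1]$. At the probes of epoch $j$, the initial error along it is multiplied by $p_i\rho^j\in[0,2^{-j}]$. At the held point, by (19), it is multiplied by

$$r\rho^j-\frac{4a}{km}\Big(\rho^{\max\{j-k+1,0\}}-\rho^{j+1}\Big).$$

The first term lies in $[0,2\cdot2^{-j}]$, by (15) and $|r|\le2$. The subtracted term is nonnegative. By (13) and $2^{k-1}\le1/\delta$, it is at most $\min\{\delta,2^{-j}\}/3$.

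Every multiplier in epoch $j$ is therefore at least $-\delta$ and has modulus at most $2^{1-j}\le4\cdot2^{-t/P}$. This proves (3) and (4), along each eigenvector, with $C=4$ and $N=P$.

**A nonlinear rule with $N\le14d/\bar\delta$.** Set

$$M=\Big\lceil\frac{2(d+1)}{k\delta}\Big\rceil,\qquad a=\frac\kappa M,\qquad P=d+1+(k+1)M. \tag{20}$$

Then $2(d+1)\le M\le7d/\bar\delta$. Each epoch starts at $y=\theta_0-a\sum g_s$, where the sum covers all earlier rounds. Let $g$ be the gradient at $y$, and let $\xi_1,\dots,\xi_d$ be the coordinate vectors.

The next $d$ points are $y+\|g\|\xi_i$, with gradients $g^{(i)}$. Let $\hat H$ be the matrix with columns $(g^{(i)}-g)/\|g\|$, provided that $g\ne0$ and this matrix is symmetric with spectrum in $[1/\kappa,1]$. Otherwise let $\hat H=I$. Put $\hat e=\hat H^{-1}g$. The rule then spends $M$ rounds at

$$y-\hat e+\kappa^{-1}\hat H^{-1}\hat e, \tag{21}$$

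followed by $kM$ rounds at

$$y-\hat e-\frac1{kM}\Big((d+1)\hat e+\|g\|\sum_i\xi_i\Big). \tag{22}$$

For arbitrary gradients, every point of the epoch lies within a fixed multiple of $\|g\|$ from $y$, and its offset depends only on that epoch. So the rule has fading memory and satisfies (11).

On a quadratic with $e_0\ne0$, the first epoch has $\hat H=H$ and $\hat e=e_0$. Because $\|g\|\le\|e_0\|$, the errors up to and including (21) have norm at most $2\|e_0\|$ and nonnegative inner product with $e_0$. They occur at times $t<3M/2$.

The error at (22) has norm at most $\frac{2(d+1)}{kM}\|e_0\|\le\delta\|e_0\|\le2^{1-k}\|e_0\|$. It occurs at times $t<(k+3/2)M$.

The $kM$ errors at (22) exactly cancel the first $d+1$ errors. The gradients of the epoch therefore sum to $Me_0/\kappa$, and the next epoch starts at $\theta_0-e_0=\theta^*$. The iterates remain there. These bounds give (4), and they give (3) with $C=4$ and $N=2M$.

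Finally, if $d\ge\sqrt\kappa$, then $d/\bar\delta\ge\sqrt{\kappa/\bar\delta}$. In that case one of the two linear rules suffices. ∎

### 2.4 Pseudo-code for the Optimal Rules

**Algorithm 1** Probe-and-repay momentum

> **Input:** $\theta_0$, $\kappa$, $\delta$. Set $n,m,a$ by (12), and $y_0=\theta_0$.
> **for** $j=0,1,\dots$ **do**
> &emsp;Query the $n$ probes (16).
> &emsp;Query the point (17) for $m$ rounds.
> &emsp;Compute $y_{j+1}$ by (18).
> **end for**

**Algorithm 2** Identify-and-repay

> **Input:** $\theta_0$, $\kappa$, $\delta$. Set $M,a$ by (20), and $y=\theta_0$.
> **for** each epoch **do**
> &emsp;Query $y$ and $y+\|g\|\xi_i$ for $i=1,\dots,d$, and form $\hat H$ and $\hat e$.
> &emsp;Query (21) for $M$ rounds and (22) for $kM$ rounds.
> &emsp;Subtract from $y$ the sum of the epoch's gradients times $a$.
> **end for**

## 3 CONSEQUENCES AND DISCUSSIONS

### 3.1 Any Two of the Three Aims

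Gradient descent has no regret and no overshoot. Algorithm 1 with $\delta=1/2$ has no regret and time constant $O(\sqrt\kappa)$.

For the third pair, keep only the probes (16) and set $y_{j+1}=y_j-G_j[\hat\rho]$. The error multipliers are $p_i\rho^j\in[0,2^{-j}]$. This rule has fading memory, no overshoot, $C=2$ and $N\le2\sqrt\kappa$. By Theorem 2.1(a), it fails the no-regret property once $\kappa$ is large.

### 3.2 ICSGD-Momentum

For $\gamma>0$, $\alpha\ge1$ and $0\le\mu_1<1$, the update (1) satisfies (11) with

$$a=\gamma\Big(\alpha+\frac{\alpha-1}{1-\mu_1}\Big),\qquad \Psi_t=\frac{\gamma(\alpha-1)\mu_1}{1-\mu_1}\,\phi_{t-1}.$$

So Theorem 2.1(a) applies to every such tuning. No choice of the collision factor $\alpha$ removes overshoot while improving the order $\kappa$ with a bounded prefactor. The same holds if (1) is replaced by any nonlinear collision law with fading memory and no regret.

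### 3.3 Smooth Strongly Convex Functions

Beyond quadratics, even a bounded excursion is incompatible with acceleration.

**Theorem 3.1:** Suppose that a no-regret rule with fading memory satisfies (3) on every $\kappa^{-1}$-strongly convex function with 1-Lipschitz gradient. Then $CN\ge\kappa/4$, in every dimension.

*Proof.* With $e=\theta-\theta^*$ and first coordinate $e^{(1)}$, take

$$f(\theta)=\frac{\|e\|^2}{2\kappa}+\frac{1-1/\kappa}{2}\max\{e^{(1)},0\}^2,\qquad e_0=\xi_1.$$

The first coordinate of $g_0$ is $1$, and that of every $g_t$ is at least $-\|e_t\|/\kappa$. By (6) and Lemma 2.2, $1-2CN/\kappa\le2CN/\kappa$. ∎

Gradient descent attains this order with $C=1$ and $N=O(\kappa)$. The query points of Nesterov's method follow an update of the form (1), and its standard guarantee [5] gives $C=O(\sqrt\kappa)$ and $N=O(\sqrt\kappa)$. Thus no rule in our class can keep Nesterov's time constant and improve the order of its prefactor.

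### 3.4 Algorithms with Unrestricted Memory

Without forgetting, an algorithm could treat its first problem as a special case. The obstruction returns when problems keep arriving.

Let $d=1$ and $\theta_0=0$, and fix $W$ with $C2^{-W/N}\le1/4$. Let the loss alternate every $W$ rounds between $F(\theta)=(\theta-1)^2/2$ and $\theta^2/(2\kappa)$, starting with $F$. In each piece, measure the error from the minimizer of that piece and count time from its start.

**Theorem 3.2:** Consider any deterministic online algorithm that observes only gradients. Suppose there is a constant $b$ such that $\limsup_TR_T(w)/T\le b$ for every $w$ and all linear losses with slopes of modulus at most $2C$. Let $0\le\delta\le1/2$.

(a) If (3) and (4) hold for $0\le t\le W$ in every piece, then $N\ge\min\{\kappa,1/\bar\delta\}/(16C)$.

(b) If the curvature of $F$ on $\theta>1$ is lowered to $1/\kappa$, then (3) alone implies $N\ge\kappa/(16C)$.

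The regret hypothesis follows from any bound of the form (5) at a fixed step size.

*Proof.* Suppose that the conclusion fails. By induction, each $F$-piece starts with error in $[-4/3,-2/3]$, and each other piece starts with error in $[2/3,4/3]$. Hence $|\theta_t|\le3C$ and $|g_t|\le2C$ throughout.

By (6), the gradients of an $F$-piece with initial error $e<0$ sum to at most $e(1-2CN\bar\delta)$ in case (a), and to at most $e(1-2CN/\kappa)$ in case (b). Both quantities are at most $-1/3$. The gradients of the next piece sum to at most $\frac43\cdot2CN/\kappa\le1/6$.

Linear losses with these same gradients produce the same iterates. For $w>0$ and $T$ divisible by $2W$, they give

$$R_T(w)\ge\Big(\frac{w}{12W}-6C^2\Big)T .$$

For large $w$ the coefficient exceeds $b$, a contradiction. ∎

## 4 CONCLUSIONS

For deterministic no-regret optimizers with fading memory, the optimal time constant on quadratics under an overshoot limit $\delta$ has order $\min\{\kappa,\sqrt{\kappa/\bar\delta},d/\bar\delta\}$. Any fixed positive limit is compatible with the order $\sqrt\kappa$. A zero limit is not, and on general smooth strongly convex functions neither is any bounded prefactor.

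The matching algorithms establish this complexity and have not been tested experimentally. Their speed and overshoot guarantees concern exact gradients of a quadratic that is present from round zero, and their regret constants depend on $\kappa$, $\delta$ and, for Algorithm 2, $d$. We do not treat randomized rules. For unrestricted memory we prove only the one-dimensional bounds, and it remains open whether the term $\sqrt{\kappa/\bar\delta}$ persists there.
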